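# CONTROL CONDITIONS FOR A VISCOSITY ALGORITHM FOR MIXED EQUILIBRIUM PROBLEMS, VARIATIONAL INCLUSIONS AND NONEXPANSIVE SEMIGROUPS: AN EXACT CRITERION UNDER COMPACTNESS AND A THRESHOLD IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chang and Zuo proposed a viscosity algorithm for a common solution of finitely many mixed equilibrium problems, a quasi-variational inclusion and the fixed point problem of a nonexpansive semigroup in a Hilbert space. We study it for arbitrary weights with $\alpha_n+\beta_n\le1$ and arbitrary averaging times $t_n>0$, keeping the resolvent parameters away from the ends of their ranges. We give an explicit necessary and sufficient condition on $\alpha_n,\beta_n,t_n$ for strong convergence on all problems having a compactness property, and show that the original hypotheses imply this property. If $\inf t_n>0$, the same condition is necessary and sufficient without compactness. For general $t_n$, a quantitative form of it is sufficient in every Hilbert space. When $t_n\downarrow0$, counterexamples in $\ell^2$ show that this form cannot be relaxed by any factor tending to infinity.

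**Keywords:** nonexpansive semigroup, mixed equilibrium problem, quasi-variational inclusion, viscosity approximation, necessary and sufficient conditions.

**Mathematics Subject Classification:** 47H09, 47H05, 47H20, 47J25.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection onto $C$ and $F(S)$ for the fixed point set of a mapping $S$.

A mapping $B:H\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y$. Given such a $B$ and a maximal monotone $M:H\to2^H$, the *quasi-variational inclusion problem* asks for a point of
$$VI(H,B,M)=\{z\in H:0\in Bz+Mz\}.$$
For $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the *mixed equilibrium problem* studied by Ceng and Yao [3] asks for a point of
$$MEP(\Theta,\varphi)=\{z\in C:\Theta(z,y)+\varphi(y)-\varphi(z)\ge0\ \ \forall y\in C\}.$$
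A *nonexpansive semigroup* $\mathscr T=\{T(s):s\ge0\}$ consists of nonexpansive self-mappings of $C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. Its common fixed point set is $F(\mathscr T)$, and its means are
$$\sigma_tx=\frac1t\int_0^tT(s)P_Cx\,ds,\qquad x\in H,\ t>0.$$

Liu, Chang and Zuo [12, Theorem 3.2] treated the three problems together by the iteration
$$x_{n+1}=\alpha_n\gamma f(\sigma_{t_n}x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\sigma_{t_n}\rho_n.$$
Here $f$ is a contraction, $A$ is strongly positive, and $\rho_n$ is obtained from $x_n$ by $N$ equilibrium resolvents and two forward-backward steps. Their control conditions are
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<\liminf\beta_n\le\limsup\beta_n<1,\quad t_n\uparrow\infty.\tag{1.1}$$
Step 2 of their proof also uses $t_n/t_{n+1}\to1$.

Related schemes were studied by Cianciaruso, Marino and Muglia [4] and by Jeong [10], among others. To our knowledge, results of this kind give sufficient conditions only, and take $t_n\to\infty$ in order to use an ergodic lemma of Shimizu and Takahashi [15]. Energy estimates that avoid conditions on the variation of the parameters are known from Maingé [13] and Aoyama and Kohsaka [1].

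The closest recent work is by Sulaver [16], on an iteration without a semigroup whose resolvent parameter $r_n$ may vanish. There $\alpha_n=o(r_n^2)$ is shown to suffice, with exceptional indices of finite total weight allowed. A plane rotation followed by a projection shows that the exponent $2$ is sharp. Irregular control sequences are not characterized in [16].

The purpose of this paper is to obtain such a characterization for the algorithm of [12]. Let $\alpha_n,\beta_n\ge0$, $\alpha_n+\beta_n\le1$ and $t_n>0$. Put
$$b_n=1-\beta_n,\qquad\tau_n=\min\{1,t_n\},\qquad d_n=b_n\tau_n^2,$$
$$E_n(\varepsilon)=\sup_{m\ge n}\sum_{j=n}^{m-1}(\alpha_j-\varepsilon d_j)\in[0,\infty],\tag{1.2}$$
and consider the conditions

(C1) $\sum\alpha_n=\infty$;

(C2) $E_n(\varepsilon)\to0$ for every $\varepsilon>0$;

(C3) $E_n(\varepsilon)/\tau_n\to0$ for every $\varepsilon>0$.

Under the standing assumptions of Section 3 we prove the following.

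- (C1) and (C2) are necessary and sufficient for convergence on all problems in which some $T(s_0)$, $s_0\ge0$, is compact. The hypotheses of [12] force this compactness.
- (C1) and (C3) are sufficient without compactness. Thus (C1) and (C2) are exact in every Hilbert space when $\inf t_n>0$. Also, (1.1) can always be replaced by (C1) and $\alpha_n=o(d_n)$.
- If $t_n\downarrow0$ and $\sum d_n=\infty$, then (C3) cannot be relaxed by any factor tending to infinity. In particular, some control sequences work in every finite dimension and fail in $\ell^2$.

We do not obtain an exact condition for all sequences with $\inf t_n=0$ in the absence of compactness.

## 2. PRELIMINARIES

**Definition 2.1.** For $\lambda>0$ put $S_\lambda=(I+\lambda M)^{-1}(I-\lambda B)$. Call a pair $(\Theta,\varphi)$ *regular* if $\Theta(x,y)+\Theta(y,x)\le0$ on $C\times C$ and, for all $x\in H$ and $r>0$, there is $y=V_rx\in C$ with
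$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle y-x,z-y\rangle\ge0,\qquad\forall z\in C.\tag{2.1}$$

Suppose that $\varphi$ is convex and lower semicontinuous, and that $\Theta$ is monotone, zero on the diagonal and convex in its second variable. The pair is then regular in each of the two usual settings.

In the first, $\Theta$ is upper hemicontinuous in the first variable and lower semicontinuous in the second. Then [5, Lemma 2.12] solves (2.1), once $\varphi$ is absorbed into the bifunction (compare [9]).

In the second, used in [12], $\Theta$ is concave and upper semicontinuous in the first variable. The left side of (2.1) is then strongly concave and upper semicontinuous in $y$, so the set $Y(z)$ of those $y$ for which it is nonnegative is weakly compact. Convexity in $z$ gives $\operatorname{conv}\{z_1,\dots,z_m\}\subset\bigcup_jY(z_j)$. By Fan's lemma [7], compact sets with this property have a common point.

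The next proposition is standard.

**Proposition 2.2.** *Let $(\Theta,\varphi)$ be regular and $0<\lambda<2\alpha$.*

(a) *$V_r$ is single-valued and firmly nonexpansive, and $F(V_r)=MEP(\Theta,\varphi)$.*

(b) *$S_\lambda$ is nonexpansive, $F(S_\lambda)=VI(H,B,M)$, and for $p$ in this set*
$$\|S_\lambda x-p\|^2\le\|x-p\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|x-S_\lambda x\|^2.$$

(c) *$\|x-V_rx\|$ is nondecreasing in $r$, and $\|x-S_\lambda x\|$ is nondecreasing in $\lambda$.*

*Proof.* The fixed point sets are read off from the definitions. For $y=V_rx$ and $y'=V_{r'}x'$, adding two instances of (2.1) gives
$$\langle(x-y)/r-(x'-y')/r',\,y-y'\rangle\ge0.$$
With $r=r'$ this proves (a). With $x=x'$, $a=x-y$, $a'=x-y'$ and $\theta=r/r'\le1$, it gives $(\|a\|-\|a'\|)(\|a\|-\theta\|a'\|)\le0$, so $\|a\|\le\|a'\|$. The same argument applies to $S_\lambda$, because $(x-S_\lambda x)/\lambda-Bx\in MS_\lambda x$. This proves (c).

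For arbitrary $x,p$ put $g=Bx-Bp$ and $a=(x-S_\lambda x)-(p-S_\lambda p)$. Firm nonexpansiveness of the resolvent of $M$ gives
$$\|S_\lambda x-S_\lambda p\|^2\le\|x-p-\lambda g\|^2-\|a-\lambda g\|^2\le\|x-p\|^2-\|a\|^2+2\lambda\|a\|\|g\|-2\lambda\alpha\|g\|^2.$$
Maximizing over $\|g\|$ proves (b). □

**Lemma 2.3** (see [2]). (a) (Demiclosedness.) *If $S:H\to H$ is nonexpansive, $z_j\rightharpoonup z$ and $z_j-Sz_j\to0$, then $Sz=z$.*

(b) (Kirszbraun–Valentine.) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Define
$$R_{\mathscr T}(x)=\sup_{0\le s\le1}\|x-T(s)P_Cx\|.$$
This function is $2$-Lipschitz on $H$ and vanishes exactly on $F(\mathscr T)$. The next lemma starts from the variance identity familiar in nonlinear ergodic theory (compare [15]). It applies to every $t>0$.

**Lemma 2.4.** *Let $x\in C$, $p\in F(\mathscr T)$, $q=\sigma_tx$ and $v=\big(\frac1t\int_0^t\|T(s)x-q\|^2ds\big)^{1/2}$. Then*
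$$v^2\le\|x-p\|^2-\|q-p\|^2,\qquad R_{\mathscr T}(q)\le R_{\mathscr T}(x)+2v,\qquad\min\{1,t\}R_{\mathscr T}(q)\le12v.$$

*Proof.* The first inequality follows from $\frac1t\int_0^t\|T(s)x-p\|^2ds=v^2+\|q-p\|^2$. For the second, choose $s$ with $\|T(s)x-q\|\le v$ and use $R_{\mathscr T}(T(s)x)\le R_{\mathscr T}(x)$.

For $0\le a\le t/2$, average the inequality
$$\|T(a)q-q\|\le\|q-T(s)x\|+\|T(s+a)x-q\|$$
over $s\in[0,t/2]$. This gives $\|T(a)q-q\|\le4v$. Every $s\in[0,1]$ is a sum of $\lceil2/t\rceil\le3/\min\{1,t\}$ such numbers $a$, and $s\mapsto\|T(s)q-q\|$ is subadditive. The third inequality follows. □

## 3. MAIN RESULTS

The resolvents of [12] use $\langle K'(y)-K'(x),\eta(z,y)\rangle$ in place of $\langle y-x,z-y\rangle$ in (2.1). We begin by showing that the hypotheses imposed there on $K$ and $\eta$ are rigid.

**Lemma 3.1.** *Let $\eta:C\times C\to H$ satisfy $\eta(x,y)=-\eta(y,x)$ and $\|\eta(x,y)\|\le L\|x-y\|$. Let $K:C\to\mathbb R$ have a $\nu$-Lipschitz derivative and satisfy*
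$$K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\frac\mu2\|x-y\|^2,\qquad\text{where }\mu\ge L\nu>0.$$
*Then*
$$\langle K'(y)-K'(x),\eta(z,y)\rangle=\mu\langle y-x,z-y\rangle,\qquad\forall x,y,z\in C.$$
*If $K'$ is also continuous from the weak to the strong topology, then bounded subsets of $C$ are relatively compact.*

*Proof.* Interchange $x$ and $y$ in the hypothesis and add. This gives
$$\mu\|x-y\|^2\le\langle K'(x)-K'(y),\eta(x,y)\rangle\le L\nu\|x-y\|^2\le\mu\|x-y\|^2.$$
Equality holds throughout. Unless $C$ is a single point, it follows that $\mu=L\nu$, $\|K'(x)-K'(y)\|=\nu\|x-y\|$ and $\eta(x,y)=\frac L\nu(K'(x)-K'(y))$. By polarization,
$$\langle K'(y)-K'(x),K'(z)-K'(y)\rangle=\nu^2\langle y-x,z-y\rangle,$$
which proves the identity. Under the last hypothesis, $z_j\rightharpoonup z$ in $C$ implies $\nu\|z_j-z\|=\|K'(z_j)-K'(z)\|\to0$. □

A problem will be called *admissible* if its data satisfy the following conditions.

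1. $\mathscr T$ is a nonexpansive semigroup on $C$.
2. $A,f:H\to H$ and $\gamma>0$. The mapping $I-A$ is $(1-\bar\gamma)$-Lipschitz and $f$ is $h$-Lipschitz, where $\gamma h<\bar\gamma\le1$.
3. $B:H\to H$ is $\alpha$-inverse-strongly monotone, $M$ is maximal monotone, and $0<\lambda'\le\lambda_n\le\lambda''<2\alpha$.
4. The pairs $(\Theta_i,\varphi_i)$, $1\le i\le N$, are regular, with resolvents $V^i_r$, and $r_{i,n}\ge r'>0$.
5. $\mathscr G:=F(\mathscr T)\cap\bigcap_iMEP(\Theta_i,\varphi_i)\cap VI(H,B,M)\ne\emptyset$.

It is called *compact* if, for some $s_0\ge0$, $T(s_0)$ maps bounded subsets of $C$ to relatively compact sets.

The set $\mathscr G$ is closed and convex, and $P_{\mathscr G}(I-A+\gamma f)$ is a contraction. We denote its fixed point by $x^*$. Starting from $x_1\in H$, the algorithm is
$$\begin{cases}y_n=V^N_{r_{N,n}}\cdots V^1_{r_{1,n}}x_n,\qquad\xi_n=S_{\lambda_n}y_n,\qquad\rho_n=S_{\lambda_n}\xi_n,\\[2pt]x_{n+1}=\alpha_n\gamma f(\sigma_{t_n}x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\sigma_{t_n}\rho_n.\end{cases}\tag{3.1}$$

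**Remark 3.2.** (a) By Lemma 3.1, the resolvents of [12] are the restrictions of $V^i_{r_i/\mu_i}$ to $C$. Their firm nonexpansiveness, an extra hypothesis in [12], is therefore automatic, and every problem considered there is compact with $s_0=0$. The projection in $\sigma_t$ has no effect whenever the iteration of [12] is defined.

(b) Condition 2 is a normalization. Replacing $(A,\gamma,\alpha_n)$ by $(\kappa A,\kappa\gamma,\alpha_n/\kappa)$ does not change (3.1), $x^*$ or (C1)–(C3). For self-adjoint strongly positive $A$ take $\kappa=\|A\|^{-1}$. Our restriction on the weights then reads $\alpha_n\le(1-\beta_n)\|A\|^{-1}$, which holds eventually under (1.1). More generally, if $A$ is $\ell$-Lipschitz and strongly monotone with a constant $m>\gamma h$, then $I-\kappa A$ is $(1-\kappa m+\kappa^2\ell^2/2)$-Lipschitz, so any small $\kappa$ will do.

(c) The value $\lambda=2\alpha$ is permitted in [12], but it must be excluded. Take $H=C=\mathbb R$, $A=B=T(s)=I$, $M=0$, $\Theta_1=\varphi_1=0$, $\gamma f\equiv1$ and $\lambda=2$. Then $\rho_n=x_n$ and $\mathscr G=\{0\}$, while $x_n\to1$ under (C1).

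**Theorem 3.3.** *Let $\alpha_n,\beta_n\ge0$, $\alpha_n+\beta_n\le1$ and $t_n>0$, and let $\{x_n\}$ be generated by* (3.1).

(a) *If* (C1) *and* (C3) *hold, then $x_n\to x^*$ strongly for every admissible problem and every $x_1$.*

(b) *$x_n\to x^*$ strongly for every compact admissible problem and every $x_1$ if and only if* (C1) *and* (C2) *hold.*

(c) *If $\inf t_n>0$, then $x_n\to x^*$ strongly for every admissible problem and every $x_1$ if and only if* (C1) *and* (C2) *hold.*

*Proof.* When $\inf t_n>0$, conditions (C2) and (C3) coincide, so (c) follows from (a) and (b). The proof of these has eight steps.

In Steps 1–7 we fix an admissible problem and assume (C1) and (C2); note that (C3) implies (C2). The letter $c$ denotes constants independent of $n$, $k$ and $\varepsilon$.

**Step 1. Boundedness and the basic inequalities.** Put
$$\delta=\bar\gamma-\gamma h,\quad q_n=\sigma_{t_n}\rho_n,\quad u_n=\gamma f(\sigma_{t_n}x_n)+(I-A)q_n,\quad u=\gamma f(x^*)+(I-A)x^*.$$
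Then $x^*=P_{\mathscr G}u$ and
$$x_{n+1}=\beta_nx_n+(b_n-\alpha_n)q_n+\alpha_nu_n.\tag{3.2}$$
We have $\|q_n-p\|\le\|x_n-p\|$ for every $p\in\mathscr G$, and $\|u_n-u\|\le(1-\delta)\|x_n-x^*\|$. Hence
$$\|x_{n+1}-x^*-\alpha_n(u-x^*)\|\le(1-\delta\alpha_n)\|x_n-x^*\|.$$
It follows that $\|x_n-x^*\|\le\max\{\|x_1-x^*\|,\|u-x^*\|/\delta\}$ and
$$\|x_{n+1}-x^*\|^2\le(1-\delta\alpha_n)\|x_n-x^*\|^2+2\alpha_n\langle u-x^*,x_{n+1}-x^*\rangle.\tag{3.3}$$

Let $\hat x_n=\beta_nx_n+b_nq_n$, so that $\|x_{n+1}-\hat x_n\|\le c\alpha_n$. Define
$$\begin{aligned}D_n&=\|x_n-x^*\|^2-\|\hat x_n-x^*\|^2\\&=b_n(\|x_n-x^*\|^2-\|q_n-x^*\|^2)+\beta_nb_n\|x_n-q_n\|^2\ge0.\end{aligned}$$
By (C1), the positive integers split into consecutive blocks $J_k=\{n_k,\dots,n_{k+1}-1\}$ with $1\le\sum_{J_k}\alpha_n\le2$. Since $D_n\le\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2+c\alpha_n$, we obtain
$$\sum_{n\in J_k}(D_n+\alpha_n)\le c.\tag{3.4}$$

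**Step 2. Quantities controlled by $D_n$.** Consider the Lipschitz function
$$R(x)=\|x-S_{\lambda'}x\|+\sum_{i=1}^N\|x-V^i_{r'}x\|.$$
The point $p_n=P_C\rho_n$ is obtained from $x_n$ by applying $N+3$ nonexpansive mappings in succession. Each of them, say $U$, satisfies
$$\|Uz-x^*\|^2\le\|z-x^*\|^2-\Big(1-\frac{\lambda''}{2\alpha}\Big)\|z-Uz\|^2.$$
So the squares of the $N+3$ displacements have sum at most $c(\|x_n-x^*\|^2-\|p_n-x^*\|^2)$. If $U$ is applied at the point $z$ of this chain, then $\|x_n-Ux_n\|\le2\|x_n-z\|+\|z-Uz\|$.

Let $v_n$ be the number $v$ of Lemma 2.4 for $x=p_n$ and $t=t_n$. Proposition 2.2(c) and the first inequality of that lemma now give
$$b_n\big(R(x_n)^2+\|x_n-p_n\|^2+v_n^2+\beta_n\|x_n-q_n\|^2\big)\le cD_n.\tag{3.5}$$
Call $n$ *short* if $b_n\le1/2$ and *long* otherwise. By (3.5),
$$\|x_{n+1}-x_n\|\le b_n\|x_n-q_n\|+c\alpha_n\le c\big(\sqrt{b_nD_n}+\alpha_n\big)\qquad(n\text{ short}).\tag{3.6}$$

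**Step 3. We prove that**
$$\sum_{n\in J_k}b_nR(x_{n+1})^2\le c.\tag{3.7}$$
For short $n$ the summand is at most $c(D_n+\alpha_n)$, by (3.5) and (3.6). The last long index of $J_k$, if there is one, contributes at most $c$.

Let $n$ be any other long index of $J_k$. Let $n'$ be the least index with $\sum_{j=n+1}^{n'}b_j>1/2$, and put $I_n=\{n+1,\dots,n'\}$. The index $n'$ does not exceed the next long index, so the sets $I_n$ are disjoint subsets of $J_k$.

By (3.5), some $j\in I_n$ satisfies $R(x_j)^2\le c\sum_{I_n}D_i$. The indices $n+1,\dots,n'-1$ are short, and over them $\sum\alpha_i\le\sum b_i\le1/2$. Thus (3.6) and the Cauchy–Schwarz inequality give $\|x_j-x_{n+1}\|^2\le c\sum_{I_n}(D_i+\alpha_i)$. Therefore
$$R(x_{n+1})^2\le c\sum_{i\in I_n}(D_i+\alpha_i).$$
Summing and using (3.4) proves (3.7).

**Step 4. Put $\psi_n=R(x_n)^2+R_{\mathscr T}(x_n)^2$. We prove that**
$$\sum_{n\in J_k}d_n\psi_{n+1}\le c,\tag{3.8}$$
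$$\psi_{n+1}-\psi_n\le c\big(\sqrt{b_nD_n}+\alpha_n+b_nR(x_{n+1})^2\big).\tag{3.9}$$
For every $n$,
$$R_{\mathscr T}(x_{n+1})\le R_{\mathscr T}(q_n)+2\beta_n\|x_n-q_n\|+c\alpha_n.\tag{3.10}$$
Lemma 2.4 gives $\tau_nR_{\mathscr T}(q_n)\le12v_n$. Hence $d_nR_{\mathscr T}(x_{n+1})^2\le c(D_n+\alpha_n)$ by (3.5). Together with (3.4) and (3.7), this proves (3.8).

For short $n$, (3.9) follows from (3.6) and boundedness. Let $n$ be long. Then $R(x_{n+1})^2\le2b_nR(x_{n+1})^2$. Moreover, (3.10), Lemma 2.4 and (3.5) give
$$R_{\mathscr T}(x_{n+1})-R_{\mathscr T}(x_n)\le2\|x_n-p_n\|+2v_n+2\beta_n\|x_n-q_n\|+c\alpha_n\le c\big(\sqrt{b_nD_n}+\alpha_n\big).$$
Since $R_{\mathscr T}(x_n)$ is bounded, (3.9) follows.

**Step 5. Summation by parts.** Fix $\varepsilon>0$ and write $E_n=E_n(\varepsilon)$. By (1.2),
$$E_n=\max\{0,\ \alpha_n-\varepsilon d_n+E_{n+1}\}.$$
This is Lindley's queueing recursion [11] in reversed time. By (C2) all $E_n$ are finite, and $\alpha_n\le\varepsilon d_n+E_n-E_{n+1}$. Consequently, for any numbers $\chi_n\ge0$,
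$$\sum_{J_k}\alpha_n\chi_{n+1}\le\varepsilon\sum_{J_k}d_n\chi_{n+1}+E_{n_k}\chi_{n_k}+\sum_{J_k}E_n(\chi_{n+1}-\chi_n).\tag{3.11}$$
Also, $\alpha_n+E_{n+1}-E_n$ equals $\varepsilon d_n$ if $E_n>0$ and is nonnegative otherwise. Hence
$$\varepsilon\sum_{n\in J_k,\ E_n>0}d_n\le2+E_{n_{k+1}}.\tag{3.12}$$

**Step 6. If (C3) holds, or if the problem is compact, then**
$$\Gamma_k:=\sum_{n\in J_k}\alpha_n\langle u-x^*,x_{n+1}-x^*\rangle^+\to0.\tag{3.13}$$
Let $\{z_j\}$ be bounded, with $R(z_j)+R_{\mathscr T}(z_j)\to0$. By Lemma 2.3(a), each weak cluster point $z$ lies in $\mathscr G$, so $\langle u-x^*,z-x^*\rangle\le0$. In the compact case, $z_j-T(s_0)P_Cz_j\to0$ shows that $\{z_j\}$ also has a strong cluster point.

Arguing by contradiction, we find for each $\theta>0$ a constant $c_\theta$ such that, for all $n$,
$$\langle u-x^*,x_n-x^*\rangle\le\theta+c_\theta\psi_n,\tag{3.14}$$
$$\operatorname{dist}(x_n,\mathscr G)\le\theta+c_\theta\psi_n\qquad\text{in the compact case}.\tag{3.15}$$

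(i) Assume (C3). Then $\kappa_k:=\sup_{n\ge n_k}E_n/\tau_n\to0$. By (3.4), (3.12) and the Cauchy–Schwarz inequality,
$$\sum_{J_k}E_n\sqrt{b_nD_n}\le\kappa_k\sum_{n\in J_k,\ E_n>0}\sqrt{d_nD_n}\le c\kappa_k\sqrt{(2+\kappa_k)/\varepsilon}.$$
Apply (3.11) with $\chi_n=\psi_n$, and use (3.7)–(3.9). We get
$$\sum_{J_k}\alpha_n\psi_{n+1}\le c\varepsilon+c\kappa_k\Big(1+\sqrt{(2+\kappa_k)/\varepsilon}\Big).$$
Letting $k\to\infty$ and then $\varepsilon\to0$ shows that the left side tends to $0$. By (3.14), $\limsup\Gamma_k\le2\theta$ for every $\theta>0$.

(ii) Assume that the problem is compact, and put $\chi_n=(\operatorname{dist}(x_n,\mathscr G)-\theta)^+$. Since $\|\hat x_n-p\|\le\|x_n-p\|$ for all $p\in\mathscr G$, we have $\chi_{n+1}-\chi_n\le c\alpha_n$. By (3.8), (3.11) and (3.15),
$$\sum_{J_k}\alpha_n\chi_{n+1}\le c\,c_\theta\,\varepsilon+c\sup_{n\ge n_k}E_n.$$
Again the left side tends to $0$. Finally, $\langle u-x^*,x-x^*\rangle\le\|u-x^*\|\operatorname{dist}(x,\mathscr G)$ for every $x$. Hence $\limsup\Gamma_k\le2\theta\|u-x^*\|$ for every $\theta>0$.

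**Step 7. Strong convergence.** By (3.3),
$$\|x_{n_{k+1}}-x^*\|^2\le e^{-\delta}\|x_{n_k}-x^*\|^2+2\Gamma_k,$$
and $\|x_n-x^*\|^2\le\|x_{n_k}-x^*\|^2+2\Gamma_k$ for $n\in J_k$. So (3.13) gives $x_n\to x^*$. This proves (a) and the sufficiency in (b).

**Step 8. Necessity.** We use two finite-dimensional problems, both of the type considered in [12]. In each, $N=1$, $\Theta_1=\varphi_1=0$, $B=0$ and $\lambda_n=r_{1,n}=1$.

First let $H=C=\mathbb R$, $T(s)=I$, $M=0$, $f=0$, $A=I/2$ and $x_1=1$. Then $x^*=0$ and $x_{n+1}=(1-\alpha_n/2)x_n$. Convergence forces (C1).

The second problem is a semigroup analogue of [16, Example 5.2]. Let $H=C=\mathbb C$, regarded as a real plane. Let $T(s)z=e^{is}z$, $A=I$ and $\gamma f\equiv1$, and let $M$ be the normal cone operator of the real axis. Then $S_1z=\operatorname{Re}z$ and $\mathscr G=\{0\}$. With $a_n=\operatorname{Re}x_n$ and $\theta_n=(\sin t_n)/t_n$,
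$$a_{n+1}-a_n=\alpha_n(1-\theta_na_n)-b_n(1-\theta_n)a_n,\qquad0\le1-\theta_n\le2\tau_n^2.$$
Suppose that $a_n\to0$. Once $|a_n|\le\min\{1/2,\varepsilon/4\}$, we have $\alpha_n-\varepsilon d_n\le2(a_{n+1}-a_n)$. Hence $E_n(\varepsilon)\le4\sup_{m\ge n}|a_m|$ for large $n$, which gives (C2). □

The next theorem shows that the factor $\tau_n$ in (C3) is of the right order. Its assumption $\sum d_n=\infty$ is implied by (C1) and (C2). The construction draws on three known ideas: the motion of a frequently projected unitary group (Misra and Sudarshan [14]), weights in resonance with a rotation (Cominetti, Peypouquet and Sorin [6]), and nonexpansive extension of prescribed orbits (Genel and Lindenstrauss [8]).

**Theorem 3.4.** *Let $\beta_n\in[0,1]$, let $t_n>0$ be nonincreasing with $t_n\to0$, and suppose that $\sum d_n=\infty$. Let $\omega_n>0$ and $\omega_n/t_n\to\infty$. Then there are weights $\alpha_n\in[0,1-\beta_n]$ and an admissible problem in $H=C=\ell^2$, with $\lambda_n=r_{i,n}=1$, such that:*

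(a) (C1) *holds and, for every $\varepsilon>0$, $E_n(\varepsilon)\le\omega_n$ for all large $n$;*

(b) *for every $x_1$, a subsequence of $\{x_n\}$ converges strongly to a point outside $\mathscr G$.*

*Proof.* In Steps 1–3 an integer $k\ge2$ is fixed. Constants in $O(\cdot)$ are absolute. Those in $O_k(\cdot)$ depend only on $k$ and the choices made in Step 1.

**Step 1. A finite-dimensional model.** Let $m=k^6$ and regard $Y=\mathbb C^m$ as a real Hilbert space. Put
$$\Lambda=\operatorname{diag}(i,2i,\dots,mi),\qquad w=m^{-1/2}(1,\dots,1).$$
The function $\langle e^{s\Lambda}w,w\rangle=\frac1m\sum_{j=1}^m\cos js$ has mean square $1/(2m)$. The mean of its absolute value is therefore less than $k^{-3}$.

Let $H_k=Y\oplus\mathbb R\nu$, where $\nu$ is a unit vector orthogonal to $Y$. Let $P$ and $Q$ be the orthogonal projections onto $Y$ and $\mathbb R\nu$. For small $a>0$ put
$$\kappa=(1-a^2\|\Lambda w\|^2)^{1/2},\qquad v=(w+a^2\Lambda^2w)/\kappa.$$
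Then $\langle v,w\rangle=\kappa$ and $\langle v,\Lambda w\rangle=0$. Define a skew-adjoint operator $G$ on $H_k$ by
$$Gy=a\Lambda y+\langle y,v\rangle\nu\quad(y\in Y),\qquad G\nu=-v.$$
The vector $w'=Gw=a\Lambda w+\kappa\nu$ is a unit vector orthogonal to $w$, and $Gw'=-w$. Thus the plane $\Pi=\operatorname{span}\{w,w'\}$ and its orthogonal complement are invariant under $G$.

As $a\to0$, both $G$ and $GP_\Pi$ tend to the operator $z\mapsto\langle z,w\rangle\nu-\langle z,\nu\rangle w$. We can therefore fix $a$ so that, for the periodic curve $y(s)=e^{sa\Lambda/2}w$,
$$\|G\|=1,\qquad a\|\Lambda w\|\le1/k,\qquad\text{the mean of }\|Gy(s)\|\text{ is at most }k^{-3}.\tag{3.16}$$
Fix also a Lipschitz function $\chi\ge0$, with the same period and with mean $1/k$, that vanishes wherever $\|y(s)-w\|>k^{-2}$.

**Step 2. A block of weights.** For a large index $l$ with $t_l\le k^{-2}$, choose a finite interval $J$ of integers starting at $l$ such that $k^2\le\sum_Jd_n\le k^2+1$. Put
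$$s_l=0,\qquad s_{n+1}=s_n+b_nt_n,\qquad\alpha_n=d_n\chi(s_n)\qquad(n\in J).$$
Let $g$ be either $\chi$ or $\|Gy(\cdot)\|$, let $\bar g$ be its mean, and let $\Psi$ be a primitive of $g-\bar g$. Then $\Psi$ is bounded, and
$$d_j(g(s_j)-\bar g)=t_j\big(\Psi(s_{j+1})-\Psi(s_j)\big)+O_k(t_jd_j).$$
Since $t_j$ is nonincreasing, Abel summation gives a constant $c_k$, independent of $l$, such that
$$\Big|\sum_{j=n}^{n'}d_j(g(s_j)-\bar g)\Big|\le c_kt_n\qquad(n\le n'\text{ in }J).\tag{3.17}$$
Consequently, for all sufficiently large $l$,
$$\alpha_n\le b_n/2\ \ (n\in J),\qquad k-1\le\sum_J\alpha_n\le k+2,\qquad\sum_Jd_n\|Gy(s_n)\|\le3/k,\tag{3.18}$$
$$c_kt_{\max\{n,l\}}\le2^{-k}\omega_n\qquad\text{for every }n\ge1.\tag{3.19}$$
For (3.19), use $\omega_n/t_n\to\infty$ for large $n$ and $t_l\to0$ for the finitely many remaining $n$.

**Step 3. An orbit that returns near $w$.** On $H_k$ put
$$\sigma_t=\frac1t\int_0^te^{sG}ds,\qquad W=(I-Q/2)^2=P+Q/4,\qquad X_t=I+\frac{2t}3QG,$$
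and consider the nonexpansive affine mappings
$$\Phi_nz=\alpha_nw+\beta_nz+(b_n-\alpha_n)\sigma_{t_n}Wz.$$
For $y\in Y$ we have $PGy=a\Lambda y$ and $WX_ty=y+\frac t6QGy$. Since $\|G\|=1$, Taylor's formula gives, for $0<t\le1$ and $0\le b\le1$,
$$\sigma_tWX_ty=X_ty+\frac t2PGy+O(t^2\|Gy\|),$$
$$X_te^{bta\Lambda/2}y=X_ty+\frac{bt}2PGy+O(bt^2\|Gy\|).$$

Put $\zeta_n=X_{t_n}y(s_n)$. These two formulas show that
$$\beta_n\zeta_n+b_n\sigma_{t_n}W\zeta_n=X_{t_n}y(s_{n+1})+O(d_n\|Gy(s_n)\|).$$
If $\alpha_n>0$, then $\|y(s_n)-w\|\le k^{-2}$, and so $\|w-\sigma_{t_n}W\zeta_n\|=O(k^{-2})$. Hence
$$\|\Phi_n\zeta_n-\zeta_{n+1}\|=O\big(d_n\|Gy(s_n)\|+k^{-2}\alpha_n+t_n-t_{n+1}\big).$$
By (3.18), these errors have sum $O(1/k)$ over $J$.

Choose $z_l\in H_k$ with $\|z_l\|<1$ and $\|z_l-w\|<t_l$, and put $z_{n+1}=\Phi_nz_n$. Then $\|z_n-\zeta_n\|=O(1/k)$ on $J$. If $n(k)$ is the last index of $J$ with $\alpha_n>0$, we obtain
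$$\|z_{n(k)}-w\|=O(1/k),\qquad\sum_{l\le n<n(k)}\alpha_n\ge k-2.\tag{3.20}$$

Since $\|\sigma_t-I\|\le t/2$, we have
$$\|Q\sigma_tWz\|\le\tfrac14\|Qz\|+\tfrac t2\|z\|,\qquad\langle\sigma_tWz,z\rangle\ge\big(\tfrac14-\tfrac t2\big)\|z\|^2.$$
By induction, $\|z_n\|\le1$ and $\|Qz_n\|\le t_l$ on $J$. As $t_l\le1/4$, the second inequality shows that each $\Phi_n$ is invertible. Choosing $z_l$ outside finitely many affine hyperplanes, we can thus arrange that $Qz_n\ne0$ for all $n\in J$.

Let $Z_k=\{z_n,\ (I-Q/2)z_n:n\in J\}$. This set is finite, and by (3.16) its points satisfy
$$\|z\|\le1,\qquad0<\|Qz\|\le1/k,\qquad|\langle z,w'\rangle|\le2/k.\tag{3.21}$$

**Step 4. Joining the models.** Now write $P_k,Q_k,l_k,J_k$ for the objects constructed above. Choose inductively an infinite set $\mathscr K$ of values of $k$, with the corresponding blocks. We require that each block lie to the right of all earlier ones and that
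$$6/k\le\|Q_jx\|^2\qquad(j<k\text{ in }\mathscr K,\ x\in Z_j).$$
Put $\alpha_n=0$ outside the blocks. Then (C1) follows from (3.18).

Suppose that $n$ lies beyond all blocks with $k<1/\varepsilon$. By (3.17) and (3.19), the block $J_k$ contributes at most $2^{-k}\omega_n$ to any sum in (1.2). Indices outside the blocks contribute nonpositive terms. This proves (a).

Identify the orthonormal pairs $(w,w')$ of all the models, and let
$$H=\Pi\oplus\bigoplus_{k\in\mathscr K}(H_k\ominus\Pi)\cong\ell^2.$$
The operators $G$ agree on $\Pi$, so they define a skew-adjoint operator $G$ of norm $1$ on $H$. Put $T(s)=e^{sG}$.

Let $j<k$, $x\in Z_j$ and $z\in Z_k$. Since $Q_jx\perp w$, we have $\langle Q_jx,z\rangle=\langle Q_jx,w'\rangle\langle z,w'\rangle$. By (3.21),
$$\begin{aligned}\|x-z\|^2-\|P_jx-P_kz\|^2&=\|Q_jx\|^2+\|Q_kz\|^2-2\langle Q_jx,z\rangle-2\langle P_jx,Q_kz\rangle\\&\ge\|Q_jx\|^2-6/k\ge0.\end{aligned}$$
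Hence the rules $U0=0$ and $Uz=P_kz$ for $z\in Z_k$ define a nonexpansive mapping. Extend it to $H$ by Lemma 2.3(b). The mapping $B=(I-U)/2$ is $1$-inverse-strongly monotone, and $I-B=I-Q_k/2$ on $Z_k$.

Take $C=H$, $M=0$, $N=1$, $\Theta_1=\varphi_1=0$, $A=I$ and $\gamma f\equiv w$. This problem is admissible, since $0\in\mathscr G$. The algorithm becomes
$$x_{n+1}=\alpha_nw+\beta_nx_n+(b_n-\alpha_n)\sigma_{t_n}(I-B)^2x_n.$$
Its orbits are bounded. Its $n$-th step is $(1-\alpha_n)$-Lipschitz and, within each block, sends $z_n$ to $\Phi_nz_n$. By (3.20),
$$\|x_{n(k)}-w\|\le e^{2-k}\|x_{l_k}-z_{l_k}\|+O(1/k)\to0\qquad(k\in\mathscr K).$$
Since $Gw\ne0$, the point $w$ is not in $F(\mathscr T)$. This proves (b). □

With $\omega_n=\sqrt{t_n}$, Theorem 3.4 gives control sequences that satisfy (C1) and (C2) but fail in $\ell^2$. By Theorem 3.3(b), they succeed on every finite-dimensional admissible problem. The borderline case $E_n(\varepsilon)=O(t_n)$ for noncompact problems is not decided here.

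We finish with conditions that are easy to check.

**Corollary 3.5.** *Let $\alpha_n,\beta_n\ge0$, $\alpha_n+\beta_n\le1$ and $t_n>0$.*

(a) *Suppose that* (C1) *holds and that $\sum_{\{n:\,\alpha_n>\varepsilon d_n\}}\alpha_n<\infty$ for every $\varepsilon>0$. Then $x_n\to x^*$ for every admissible problem and every $x_1$. In particular, this is so if*
$$\sum\alpha_n=\infty\qquad\text{and}\qquad\alpha_n=o\big((1-\beta_n)\min\{1,t_n^2\}\big).\tag{3.22}$$

(b) *If $\beta_n<1$ and $\alpha_n/d_n$ has a limit in $[0,\infty]$, then* (3.22) *is also necessary for convergence to $x^*$ on all admissible problems.*

*Proof.* Under (3.22), $E_n(\varepsilon)=0$ for large $n$, and Theorem 3.3(a) applies.

In the general case of (a), choose $m_1<m_2<\cdots$ so that the weights with $n\ge m_j$ and $\alpha_n>d_n/j$ have sum at most $2^{-j}$. Put $\alpha_n'=\min\{\alpha_n,d_n/j\}$ for $m_j\le n<m_{j+1}$, and $\alpha'_n=\alpha_n$ for $n<m_1$. Then $\sum(\alpha_n-\alpha_n')<\infty$, and $\{\alpha_n'\}$ satisfies (3.22). So the corresponding iterates $x_n'$ converge to $x^*$. By (3.2),
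$$\|x_{n+1}-x_{n+1}'\|\le(1-\delta\alpha_n)\|x_n-x_n'\|+c(\alpha_n-\alpha_n').$$
Together with (C1), this gives $x_n-x_n'\to0$.

For (b), Theorem 3.3(b) gives (C1) and (C2). If the limit exceeded $2\varepsilon>0$, then eventually $\alpha_n-\varepsilon d_n\ge\alpha_n/2$. This would make $E_n(\varepsilon)=\infty$, contradicting (C2). □

Theorem 3.3 goes beyond such ratio conditions. Take $t_n=1$ and $\alpha_n=1/(n+1)$. Let $\beta_n=0$ when $n$ is a perfect square and $\beta_n=1-\alpha_n$ otherwise. Then $\alpha_n/d_n=1$ at every non-square index. However, the total weight between consecutive squares tends to $0$, and $d_n=1$ at each square. So (C2) holds, and the algorithm converges strongly on every admissible problem.

## REFERENCES

[1] K. Aoyama, F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl. **2014**, Article 17.

[2] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

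[3] L.C. Ceng, J.C. Yao, *A hybrid iterative scheme for mixed equilibrium problems and fixed point problems*, J. Comput. Appl. Math. **214** (2008), 186–201.

[4] F. Cianciaruso, G. Marino, L. Muglia, *Iterative methods for equilibrium and fixed point problems for nonexpansive semigroups in Hilbert spaces*, J. Optim. Theory Appl. **146** (2010), 491–509.

[5] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

[6] R. Cominetti, J. Peypouquet, S. Sorin, *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization*, J. Differential Equations **245** (2008), 3753–3763.

[7] K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann. **142** (1961), 305–310.

[8] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

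[9] Z. He, W.-S. Du, *Strong convergence theorems for equilibrium problems and fixed point problems: A new iterative method, some comments and applications*, Fixed Point Theory Appl. **2011**, Article 33.

[10] J.U. Jeong, *Fixed point solutions of generalized mixed equilibrium problems and variational inclusion problems for nonexpansive semigroups*, Fixed Point Theory Appl. **2014**, Article 57.

[11] D.V. Lindley, *The theory of queues with a single server*, Proc. Cambridge Philos. Soc. **48** (1952), 277–289.

[12] M. Liu, S.-S. Chang, P. Zuo, *An algorithm for finding a common solution for a system of mixed equilibrium problem, quasi-variational inclusion problem and fixed point problem of nonexpansive semigroup*, Opuscula Math. **30** (2010), 465–484.

[13] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

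[14] B. Misra, E.C.G. Sudarshan, *The Zeno's paradox in quantum theory*, J. Math. Phys. **18** (1977), 756–763.

[15] T. Shimizu, W. Takahashi, *Strong convergence to common fixed points of families of nonexpansive mappings*, J. Math. Anal. Appl. **211** (1997), 71–83.

[16] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454 (2026).
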